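\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[boxed,lined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LPN}{\mathrm{LPN}}

\title{Tight Bounds for Learning Sums of Parities,\\ and Sample-Efficient Graph Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\{-1,1\}^n\to\mathbb{Z}$ be a sum of at most $s$ parity functions, with repetitions allowed. Kocaoglu, Shanmugam, Dimakis and Klivans learn such an $f$, and any $s$-sparse polynomial with the unique sign property, from about $n2^s$ uniform random examples in time $\poly(n,2^s)$. They ask whether an efficient algorithm can match the $\poly(n,s)$ examples of compressed sensing. We show that the complexity of learning sums of parities is
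\[
n^{\Theta(\log(2+s/\log n))}
\]
for all $s$ up to a small power of $n$. The upper bound is an unconditional bound on running time. The lower bound is on the number of noiseless examples that an efficient learner needs, and it assumes that learning parity with noise (LPN) is hard at some inverse-polynomial noise rate. Under this assumption the question has a negative answer: even $\poly(n)\,2^{o(s)}$ examples are not enough.

We then show that the answer is positive for hypergraph sketching. The cut function of a hypergraph with $s$ hyperedges of size at most $d$ can be recovered from $\tilde O(s2^d\log n)$ random cuts in time $\poly(n,s,2^d)$.
\end{abstract}

\section{Introduction}

A polynomial on $\{-1,1\}^n$ with $s$ nonzero coefficients is determined by $\poly(n,s)$ uniformly random evaluations \cite{SK12,NS12}. The convex programs that recover it from so few examples take time exponential in $n$. Kocaoglu, Shanmugam, Dimakis and Klivans \cite{KSDK14} reduced the time to $\poly(n,2^s)$ for polynomials with the \emph{unique sign property}, which holds in particular when all coefficients are positive. Their algorithm, LearnBool, waits for examples on which the polynomial attains its maximum, and so it draws about $n2^s$ of them. They left open whether the sample complexity of compressed sensing can be attained in time polynomial in $n$.

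We study the most basic polynomials with the unique sign property, the unweighted sums of parities, and find their complexity up to a constant factor in the exponent. The relevant parameter is
\[
\kappa=s/\log n .
\]
In terms of $\kappa$, LearnBool uses about $n^{1+\kappa}$ examples, while compressed sensing uses a power of $n$ that does not grow with $\kappa$. The right exponent turns out to be logarithmic in $\kappa$. Our main result is the following.

\begin{theorem}\label{thm:main}
a) A sum of at most $s\le n$ parities can be learned exactly from uniform random examples in time $n^{O(\log(2+\kappa))}$.
b) Suppose that LPN in dimension $N$ is hard at noise rate $N^{-\delta}$ for some constant $\delta>0$, and let $s\le n^{\delta/5}$. Then no polynomial-time algorithm learns this class from $n^{c\log(2+\kappa)}$ examples, where $c=c(\delta)>0$. If LPN is subexponentially hard, neither does an algorithm with running time $2^{n^{c'}}$, for some $c'>0$.
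\end{theorem}

In other words, subexponential time saves at most a constant factor in the exponent of the number of examples. Taking $\kappa$ to be a large constant answers the question of \cite{KSDK14}.

\begin{theorem}\label{thm:open}
Under the same polynomial hardness assumption, no algorithm learns all $s$-sparse polynomials with positive coefficients in time $\poly(n,2^s)$ from $\poly(n)\,2^{o(s)}$ examples. In particular, the running time of LearnBool cannot be improved to $\poly(n)\,2^{o(s)}$.
\end{theorem}

A gap remains even when the parities are linearly independent. A sum of $\Theta(\log n)$ independent parities is determined by $\tilde O(n)$ examples. We show that $O(n^2)$ examples suffice in polynomial time, and that the exponent $2$ is optimal if LPN is hard for every $\delta<1$ (Theorem \ref{thm:indep}).

The lower bounds use parities of high degree, so they leave room for a better result in the application considered in \cite{KSDK14}, where a hypergraph cut function is learned from random cuts. There we attain the sample complexity of compressed sensing in polynomial time (Theorem \ref{thm:cut}).

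\subsection{Approach and Related Work}

Our algorithm reads the low-order bits of the labels before it looks for their maximum. Modulo $2^{\ell+1}$, a sum of parities is a polynomial of degree $\ell$ and can be interpolated. We prove that the parities which these bits fail to expose span a space of dimension only $O(\ell^2s/2^\ell)$. Once the other parities are subtracted, the maximum of what remains is no longer rare, and the argument of LearnBool completes the recovery.

The link between Fourier sparsity and low modular degree goes back to \cite{BC99}, and low-degree interpolation is used for learning juntas in \cite{MOS04}. Our dimension bound rests on a form of Ward's bound for divisible codes \cite{Ward92}. To save time we hash the spectrum into random cosets, as in \cite{FGKP09}.

For the lower bound, noisy LPN data must be turned into exact labels. The target has the form $g(Ax)$, where $A$ is a hidden binary matrix. We choose a point $w$, announce the label $g(w)$, and then build an input $x$ with $Ax=w+Me$. Here $e$ is the unknown LPN noise and $M$ is an invertible matrix of our choice. Since $M$ may depend on $w$, we try to choose it so that no $\ell$ errors can change the label.

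Positivity is the obstacle. A polynomial with positive coefficients has an isolated maximum, and at that point no choice of $M$ works. We therefore add up many small positive polynomials. Whenever an error moves one summand off its maximum, we make the same error raise other summands by exactly the amount lost. This fails only on an exponentially rare event, which contains the event that LearnBool waits for.

The closest earlier reduction is that of Golowich, Moitra and Rohatgi \cite{GMR24}. They also take random linear combinations within a batch of LPN samples, and they find the mixing distribution by a perturbation argument. The noise they produce is weakly dependent and has full support. Ours must be essentially confined to a level set of $g$, which is the setting of the linearization attack of Arora and Ge \cite{AG11}.

Gaps between statistical and computational sample complexity were established for specially constructed classes in \cite{DGR99}, and for distribution-free agnostic learning of halfspaces over sparse vectors in \cite{DLS13}. Vardi \cite{Vardi26} recently derived hardness of learning juntas from lattice assumptions. That result is also distribution-free, and it does not concern the unique sign property. Our lower bounds hold for uniform inputs and noiseless labels.

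The sketching algorithm combines two known ideas. One is the search over a monotone spectrum that Feldman and Kothari use for coverage functions \cite{FK14}. The other is the repeated halving of the $\ell_\infty$ error of Indyk and Kapralov \cite{IK14}.

\section{Definitions}

We identify $\{-1,1\}^n$ with $\F^n$, so that the parity functions are $\chi_p(x)=(-1)^{\ip{p}{x}}$ for $p\in\F^n$. Every real function has a unique expansion $f=\sum_p c_p\chi_p$. The \emph{rank} of a family of parities is the rank of the vectors $p$ over $\F$. We write $|z|$ for Hamming weight, and $\log$ has base $2$.

\begin{definition}
$\mathcal{P}_{n,s}$ is the class of sums of at most $s$ parities on $\F^n$, not necessarily distinct. Equivalently, the coefficients $c_p$ are nonnegative integers with $\sum_p c_p\le s$.
\end{definition}

Every member of $\mathcal{P}_{n,s}$ is $s$-sparse with positive coefficients, and so has the unique sign property of \cite{KSDK14}.

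\begin{definition}
For an integer-valued $f$ and $\ell\ge1$, the period space of $f$ is the subspace
\[
K_\ell(f)=\{v\in\F^n:\ f(x+v)\equiv f(x) \pmod{2^{\ell+1}}\ \text{ for all }x\}.
\]
\end{definition}

An LPN sample in dimension $N$ with noise rate $\eta$ is a pair $(u,\ip{u}{\sigma}+e)$. The secret $\sigma\in\F^N$ is uniform and shared by all samples. The vector $u\in\F^N$ is uniform, $e\sim\mathrm{Ber}(\eta)$, and both are drawn afresh for each sample.

\begin{definition}
Let $0<\delta<1$. Assumption $\LPN(\delta)$ states that for every polynomial $q$ and all large $N$, no circuit of size $q(N)$ distinguishes LPN samples with noise rate $N^{-\delta}$ from uniformly random pairs with advantage $1/2$. Assumption $\LPN(\delta,\alpha)$, for $\alpha>0$, states the same for circuits of size $2^{N^\alpha}$. The number of samples is limited only by the size of the circuit.
\end{definition}

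These are the usual low-noise forms of the LPN assumption \cite{BFKL93,Ale03}. They become weaker as $\delta$ decreases. Theorems \ref{thm:main} and \ref{thm:open} need only one value of $\delta$, however small.

\section{Problem Setting}

A learner is given $n$, $s$ and independent labeled samples $(x,f(x))$ with $x$ uniform. It \emph{learns} a class if, for every $f$ in the class, it outputs the list of nonzero coefficients with probability at least $2/3$.

For $f\in\mathcal{P}_{n,s}$, finding the coefficient of a given parity is easy. Draw $16ns^2$ samples, and let $\hat c(p)$ be the integer nearest to the empirical mean of $f\chi_p$. Since $|f|\le s$, Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:coef}
\Pr\big[\hat c(p)=c_p\text{ for all }p\in\F^n\big]\ge1-2^{n+1}e^{-2n}.
\end{equation}
Thus $O(ns^2)$ samples determine $f$, and the computational task is to find a short list that contains its parities.

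Our lists come from the following observation, which also underlies LearnBool.

\begin{lemma}\label{lem:span}
Let $V\subseteq\F^n$ be a subspace of codimension at most $\rho$. Among $\lceil 4n2^\rho\rceil$ uniform vectors, those that lie in $V$ span $V$ with probability at least $1-e^{-n/2}-2^{-n}$.
\end{lemma}
\begin{proof}
By the Chernoff bound, at least $2n$ of the vectors lie in $V$, except with probability $e^{-n/2}$. These are independent and uniform in $V$. Each of the fewer than $2^n$ hyperplanes of $V$ contains all of them with probability at most $2^{-2n}$.
\end{proof}

A sum of parities attains its maximum exactly on the orthogonal complement of their span. The cost of waiting for the maximum is therefore exponential in their rank. The algorithm of the next section lowers the rank first.

\section{Algorithm and Guarantees: Upper Bound}

The low-order bits of $f$ can be learned by linear algebra.

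\begin{lemma}\label{lem:interp}
Let $f\in\mathcal{P}_{n,s}$ and $1\le j\le n$. Modulo $2^{j+1}$, the function $f$ is a multilinear polynomial of degree at most $j$ in the $0/1$ coordinates of $x$. This polynomial can be found from $O(n^j)$ samples in time $\poly(n^j,s)$ with probability at least $1-e^{-n}$.
\end{lemma}

The main technical lemma says that these bits locate all the parities except for a family of small rank.

\begin{lemma}\label{lem:period}
Let $f\in\mathcal{P}_{n,s}$ and $K=K_\ell(f)$. Then $K^\perp$ is contained in the span of the parities of $f$. The parities of $f$ that lie outside $K^\perp$ have rank at most $(\ell^2+\ell+1)\,s/2^\ell$.
\end{lemma}

The space $K^\perp$ may have $2^s$ elements, which is too many to list. Algorithm \ref{alg:sum}, \emph{LearnSum}, therefore splits $f$ into $4^\ell$ buckets and applies Lemma \ref{lem:period} to each bucket. The splitting costs $2\ell$ bits of precision.

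\begin{algorithm}
\KwIn{Parameters $s$ and $\ell$, and random labeled samples of $f\in\mathcal{P}_{n,s}$.}
Set $\rho=1+(\ell+1)^2s/2^\ell$. Draw $16ns^2$ samples to define $\hat c(\cdot)$.\\
Interpolate $f$ modulo $2^{3\ell+1}$ by Lemma \ref{lem:interp}.\\
Choose a uniform matrix $D\in\F^{n\times2\ell}$. For $b\in\F^{2\ell}$ let $f_b(x)=4^{-\ell}\sum_{u\in\F^{2\ell}}(-1)^{\ip{u}{b}}f(x+Du)$.\\
For each $b$, generate $\lceil4n2^\rho\rceil$ uniform vectors, and let $K_b$ be the span of those that lie in $K_\ell(f_b)$. Abort if $\dim K_b^\perp>\rho$.\\
Set $\mathcal{S}=\bigcup_bK_b^\perp$ and $f'=f-\sum_{p\in\mathcal{S}}\hat c(p)\chi_p$.\\
Draw $\lceil4n2^\rho\rceil$ new samples. Let $V$ be the span of the inputs among them on which $f'$ is largest. Abort if $\dim V^\perp>\rho$.\\
\KwOut{The nonzero values $\hat c(p)$ with $p\in\mathcal{S}\cup V^\perp$.}
\caption{LearnSum}\label{alg:sum}
\end{algorithm}

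\begin{theorem}\label{thm:upper}
Let $s\le n$ and $1\le\ell\le n/3$. Algorithm \ref{alg:sum} recovers every $f\in\mathcal{P}_{n,s}$ with probability at least $9/10-2^{-\Omega(n)}$, in time
\[
n^{O(\ell)}\cdot2^{O(\ell^2s/2^\ell)} .
\]
For the least $\ell\ge1$ with $2^\ell\ge(\ell+1)^2\kappa$, the time is $n^{O(\log(2+\kappa))}$.
\end{theorem}
\begin{proof}
The two lemmas and the theorem are proved in Section \ref{app:upper}.
\end{proof}

\textit{Bounded Coefficients:} An $s$-sparse polynomial with coefficients in $\{1,\dots,W\}$ belongs to $\mathcal{P}_{n,Ws}$. The same bound therefore holds for these polynomials when $W$ is constant.

\section{Reduction and Guarantees: Lower Bound}

The following definition states what the reduction needs from the target.

\begin{definition}\label{def:steer}
Let $g$ be a function on $\F^r$. An $(\eta,\gamma)$-steering of $g$ is a random pair $(w,M)$, with $w\in\F^r$ and $M\in\F^{r\times r}$ invertible, that has the following property. If $e\sim\mathrm{Ber}(\eta)^r$ is independent of $(w,M)$, then $(w+Me,\,g(w))$ is within total variation distance $\gamma$ of $(z,g(z))$, where $z$ is uniform.
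\end{definition}

Given a steering, Algorithm \ref{alg:red} turns each batch of $r$ LPN samples into one labeled sample.

\begin{algorithm}
\KwIn{$m$ batches $(U,b)\in\F^{r\times N}\times\F^r$, and a dimension $n\ge r(N+1)$.}
Choose one uniform invertible matrix $\Gamma\in\F^{n\times n}$.\\
For each batch, draw a fresh pair $(w,M)$ from the steering.\\
Form $x'\in\F^n$ from the entries of $MU$, the entries of $Mb+w$, and uniform padding bits.\\
\KwOut{The $m$ labeled samples $(\Gamma x',g(w))$.}
\caption{MakeSamples}\label{alg:red}
\end{algorithm}

\begin{lemma}\label{lem:red}
Let $g$ have an $(\eta,\gamma)$-steering, let $n\ge r(N+1)$, and let $A$ be a uniform $r\times n$ matrix of rank $r$. Suppose that a circuit distinguishes $m$ samples $(x,g(Ax))$ from $m$ samples $(x,g(z))$, with $x$ and $z$ independent and uniform, with advantage $\epsilon$. Then a circuit with $m\cdot\poly(n)$ more gates has advantage at least $\epsilon-2m\gamma$ against LPN in dimension $N$ with noise rate $\eta$.
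\end{lemma}

We now define the hard polynomial. Fix $\ell\ge1$ and put
\begin{equation}\label{eq:param}
C=20000,\qquad k=C\ell,\qquad t=2^{6k}\lceil\log n\rceil,\qquad r=kt .
\end{equation}
Let $H=\{a\in\F^k:|a|\ge2k/3\}$. For $z=(z_1,\dots,z_t)\in(\F^k)^t=\F^r$, define
\begin{equation}\label{eq:hard}
g(z)=2^k\sum_{j=1}^th(z_j),\qquad\text{where}\quad
h(a)=\begin{cases}|H|&\text{if }a=0,\\1&\text{if }a\in H,\\0&\text{otherwise.}\end{cases}
\end{equation}
The large value at $0$ makes the Fourier coefficients of $h$ nonnegative. When a block $z_j$ leaves $0$, the loss can be made up by moving $|H|$ other blocks into $H$.

\begin{lemma}\label{lem:steer}
The function $g$ is a sum of at most $2^{8k}\lceil\log n\rceil$ parities. If $\eta rt^2\le1/8$, then $g$ has an $(\eta,\gamma)$-steering with $\gamma=(\eta r)^{\ell+1}+2n^{-\ell-1}$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Assume $\LPN(\delta)$ and let $c=\delta/(34C)$. For every polynomial-time algorithm, all large $n$ and all $1\le s\le n^{\delta/5}$, the algorithm fails to learn $\mathcal{P}_{n,s}$ from $n^{c\log(2+\kappa)}$ samples. Under $\LPN(\delta,\alpha)$, the same holds for every algorithm with running time $2^{n^{\alpha/2}}$.
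\end{theorem}
\begin{proof}
The two lemmas and the theorem are proved in Section \ref{app:lower}.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give Theorem \ref{thm:main}. For Theorem \ref{thm:open}, suppose that a learner uses $n^{a}2^{o(s)}$ samples and time $\poly(n,2^s)$. Take $s=\lceil\kappa_0\log n\rceil$, where $\kappa_0$ is a constant with $c\log(2+\kappa_0)>a$. The learner then runs in polynomial time and uses $n^{a+o(1)}$ samples, contrary to Theorem \ref{thm:lower}.

\textit{Dependence of the Time on $s$:} Under $\LPN(\delta,\alpha)$, the same argument extends Theorem \ref{thm:open} to running time $\poly(n)\cdot2^{2^{o(s)}}$. This is as far as it can go, because doubly exponential time in $s$ makes the question trivial. If $2^s\le n$, LearnBool already uses $\poly(n,s)$ samples. Otherwise, compressed sensing over all $2^n$ parities takes time $2^{O(2^s)}$.

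\textit{Linearly Independent Parities:} In this case we can identify the exponent exactly, provided that $\LPN(\delta)$ holds for every $\delta<1$.

\begin{theorem}\label{thm:indep}
Let $s$ be odd with $2\log n\le s=O(\log n)$. Sums of $s$ linearly independent parities can be learned in polynomial time from $O(n^2)$ samples. Under $\LPN(\delta)$, no polynomial-time algorithm learns them from $n^{2\delta-\epsilon}$ samples, for any fixed $\epsilon>0$.
\end{theorem}
\begin{proof}
The proof is in Section \ref{app:indep}.
\end{proof}

\section{An Application with Few Samples: Hypergraph Sketching}

Consider a hypergraph on $[n]$ with at most $s$ nonempty hyperedges, each of size at most $d$. A point $x\in\F^n$ specifies a cut. As in \cite{KSDK14}, we observe the cut complement $f(x)$, which counts the hyperedges on which $x$ is constant. With parities indexed by subsets of $[n]$,
\begin{equation}\label{eq:cut}
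f=\sum_{|T|\text{ even}}c_T\chi_T,\qquad c_T=\sum_{\text{hyperedges }e\supseteq T}2^{1-|e|}.
\end{equation}
So $f$ has at most $\bar s=s2^{d-1}$ terms. The goal is to recover $f$, since different hypergraphs can have the same cut function (see \cite{CL26}).

Compressed sensing uses $O(\bar s\,(d\log n)^4)$ random cuts and time $n^{O(d)}$ \cite{SK12}. The algorithm LearnGraph of \cite{KSDK14} avoids the factor $n^{O(d)}$, but its sample complexity is exponential in the number of non-isolated vertices, which can be $sd$. By (\ref{eq:cut}), the coefficients can only decrease as an even set grows. Algorithm \ref{alg:cut} uses this to reach all the large coefficients by adding two vertices at a time.

\begin{algorithm}
\KwIn{Parameters $s$ and $d$, and random labeled samples of $f$.}
Set $\tilde f=0$ and $\tau=s$. Write $\tilde c_T$ for the coefficients of $\tilde f$.\\
\While{$\tau\ge2^{-d}$}{
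Draw $m=\lceil152\,\bar s\ln(n\bar s)\rceil$ new samples. Let $\theta_T$ denote $\tilde c_T$ plus the empirical mean of $(f-\tilde f)\chi_T$.\\
Examine $\emptyset$. Accept an examined set $T$ if $\theta_T>\tau/4$. In that case, examine each set obtained by adding two vertices to $T$, unless it was already examined in this round.\\
Replace $\tilde f$ by $\sum_{T\text{ accepted}}\theta_T\chi_T$, and halve $\tau$.}
\KwOut{$\tilde f$, with its coefficients rounded to multiples of $2^{1-d}$.}
\caption{LearnCut}\label{alg:cut}
\end{algorithm}

\begin{theorem}\label{thm:cut}
With probability $1-O(1/n)$, Algorithm \ref{alg:cut} recovers $f$ exactly from $O(\bar s\log(2\bar s)\log(n\bar s))$ random cuts, using $\tilde O(n^2\bar s^2)$ arithmetic operations.
\end{theorem}
\begin{proof}
The proof is in Section \ref{app:cut}.
\end{proof}

\section{Conclusions}

A sum of $s$ parities can be learned in time $n^{O(\log(2+s/\log n))}$, and under LPN an efficient learner needs a number of examples of the same form. Hence the unique sign property does not permit efficient learning at the sample complexity of compressed sensing. The monotone spectrum of a cut function does permit it.

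Two questions remain. The constants in our two exponents are far apart, and we have not tried to optimize them. Also, LearnSum relies on exact labels and small integer coefficients. Our lower bound applies to arbitrary positive real coefficients as well, but we do not know whether it is tight for them when $\kappa$ is a large constant.

\section{Appendices}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsubsection*{Proof of Lemma \ref{lem:interp}}

For $x\in\{0,1\}^n$ we have $\chi_p(x)=\prod_{i:p_i=1}(1-2x_i)$. In this product, every monomial of degree more than $j$ has a coefficient divisible by $2^{j+1}$. This proves the first claim.

A nonzero multilinear polynomial of degree at most $j$ over $\mathbb{Z}/2^{j+1}$ is nonzero on at least a $2^{-j}$ fraction of $\{0,1\}^n$. To see this, take a monomial of largest degree. Its coefficient is unchanged by any assignment to the variables outside it. By M\"obius inversion, each such restriction is a nonzero function of at most $j$ variables.

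Let $Q=\sum_{i\le j}\binom ni$, so that $n\le Q\le(en/j)^j$. There are $2^{(j+1)Q}$ candidate polynomials. After $2^j(j+2)Q=O(n^j)$ samples, the probability that some wrong candidate is consistent with the labels is at most $2^{(j+1)Q}e^{-(j+2)Q}\le e^{-n}$. A consistent candidate is found by Gaussian elimination over $\mathbb{Z}/2^{j+1}$, always pivoting on an entry divisible by the least power of $2$. \qed

\subsubsection*{Proof of Lemma \ref{lem:period}}

We use a slightly weakened form of Ward's bound \cite{Ward92}, and include its short proof.

\begin{lemma}\label{lem:ward}
If all the weights in a linear code $\mathcal{C}\subseteq\F^m$ are divisible by $2^a$, then $\dim\mathcal{C}\le(a+2)m/2^a$.
\end{lemma}
\begin{proof}
Let $b=\lfloor m/2^a\rfloor$ and $\Phi(z)=\prod_{j=1}^b(2^{a+1}j-2|z|)$. Since $2|z|=m-\sum_i(-1)^{z_i}$, the function $\Phi$ is an integer combination of parities. A parity sums to $0$ or $|\mathcal{C}|$ over $\mathcal{C}$, so $|\mathcal{C}|$ divides $\sum_{z\in\mathcal{C}}\Phi(z)$. As $\Phi$ vanishes on the nonzero codewords, this sum equals $2^{(a+1)b}\,b!$. The exponent of $2$ in $b!$ is at most $b$.
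\end{proof}

Write $f=\sum_i\chi_{p_i}$, where $p_1,p_2,\dots\in\F^n$ lists the parities with multiplicity. A vector orthogonal to all the $p_i$ is an exact period of $f$, and so lies in $K$. Hence $K^\perp$ is contained in their span.

Let $I=\{i:p_i\notin K^\perp\}$. For $v\in K$, let $I_v=\{i:\ip{p_i}{v}=1\}$, which is a subset of $I$. For every $x$,
\[
f(x)-f(x+v)=2|I_v|-4\,\big|\{i\in I_v:\ip{p_i}{x}=1\}\big|\equiv0\pmod{2^{\ell+1}} .
\]
Subtracting the case $x=0$ gives
\begin{equation}\label{eq:div}
\big|\{i\in I_v:\ip{p_i}{x}=1\}\big|\equiv0\pmod{2^{\ell-1}}\qquad\text{for all }x .
\end{equation}
So all the weights in the code $\{(\ip{p_i}{x})_{i\in I_v}:x\in\F^n\}$ are divisible by $2^{\ell-1}$. The dimension of this code is the rank of $\{p_i\}_{i\in I_v}$. By Lemma \ref{lem:ward}, it is at most $(\ell+1)|I_v|/2^{\ell-1}$.

Now choose $v_1,\dots,v_\ell$ independently and uniformly from $K$. Then
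\[
\mathrm{rank}\{p_i\}_{i\in I}\le\sum_{j=1}^\ell\frac{(\ell+1)|I_{v_j}|}{2^{\ell-1}}+\Big|I\setminus\bigcup_{j=1}^\ell I_{v_j}\Big| .
\]
A given $i\in I$ belongs to each $I_{v_j}$ independently with probability $1/2$. The right side therefore has expectation $(\ell^2+\ell+1)|I|/2^\ell$, and $|I|\le s$. \qed

\subsubsection*{Proof of Theorem \ref{thm:upper}}

Assume that the event in (\ref{eq:coef}) holds. By orthogonality,
\[
f_b=\sum_{p:\,D^Tp=b}c_p\chi_p .
\]
Thus $f_b$ is a sum of $s_b$ parities, where $\sum_bs_b\le s$. Step 2 lets us evaluate $4^\ell f_b$ modulo $2^{3\ell+1}$, and hence $f_b$ modulo $2^{\ell+1}$, at any point.

By Lemma \ref{lem:interp}, the function $f_b(x+v)-f_b(x)$ has degree at most $\ell$ in $x$ modulo $2^{\ell+1}$. It therefore vanishes identically if and only if it vanishes at all $x$ with $|x|\le\ell$. So the membership test in Step 4 takes time $n^{O(\ell)}$ and needs no labeled samples.

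Two distinct parities fall in the same bucket with probability $4^{-\ell}$. By Markov's inequality, with probability at least $9/10$ there are at most $5s^2/4^\ell$ such pairs. Each bucket then contains at most $1+4s/2^\ell\le\rho$ distinct parities. By the first part of Lemma \ref{lem:period}, each $K_\ell(f_b)$ has codimension at most $\rho$. Lemma \ref{lem:span} and a union bound over the $4^\ell\le4^{n/3}$ buckets show that $K_b=K_\ell(f_b)$ for all $b$, except with probability $2^{-\Omega(n)}$.

The function $f'$ is the sum of the parities of $f$ outside $\mathcal{S}$. By the second part of Lemma \ref{lem:period}, their rank is at most
\[
\sum_b(\ell^2+\ell+1)\,s_b/2^\ell\le\rho .
\]
The maximum of $f'$ is attained exactly on the orthogonal complement of their span. By Lemma \ref{lem:span}, $V$ equals this complement except with probability $2^{-\Omega(n)}$. Then $\mathcal{S}\cup V^\perp$ contains every parity of $f$, and the output is correct.

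The final list has at most $(4^\ell+1)2^\rho$ members, and every step takes time $\poly(n^\ell,2^\rho)$. The least $\ell\ge1$ with $2^\ell\ge(\ell+1)^2\kappa$ is $O(\log(2+\kappa))$, and it gives $\rho\le1+\log n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsubsection*{Proof of Lemma \ref{lem:red}}

Run the given circuit on the output of Algorithm \ref{alg:red}.

First suppose that the batches are LPN samples, so that $b=U\sigma+e$. Write $x'=(U',b',\text{padding})$ and define the surjective linear map $A_\sigma x'=U'\sigma+b'$. In the algorithm,
\[
U'=MU,\qquad b'=U'\sigma+(w+Me).
\]
Since $M$ is invertible, $U'$ is uniform and independent of $(w,M,e)$. By Definition \ref{def:steer}, we may replace $(w+Me,g(w))$ by $(z,g(z))$ with $z$ uniform, at a cost of $\gamma$ in total variation per sample. After this replacement, $x'$ is uniform for each fixed $\sigma$, and its label is $g(A_\sigma x')$. The output is thus within $m\gamma$ of $m$ samples of $g(Ax)$ with $A=A_\sigma\Gamma^{-1}$. This matrix is uniform among the matrices of rank $r$.

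Now suppose that the batches are uniform. Then $x'$ is uniform and independent of $w$, and $g(w)$ is within $\gamma$ of $g(z)$. The output is within $m\gamma$ of the second distribution in the statement.

The advantage is therefore at least $\epsilon-2m\gamma$. The random choices of the reduction are independent of its input, so we can fix them without lowering the advantage. What remains of the reduction is $m$ affine maps and $m$ constant labels. \qed

\subsubsection*{Two auxiliary lemmas}

The first lemma describes the moves available within one block. Call $a\in\F^k$ \emph{central} if $0.45k\le|a|\le0.55k$.

\begin{lemma}\label{lem:block}
There are invertible $k\times k$ matrices $B_a$ for all $a\in\F^k$, and $k\times k$ matrices $L_a$ for central $a$, with the following properties. For central $a$, the matrix $B_a$ is the identity. For all $y,y'\in\F^k$ of weight at most $\ell$,
\begin{enumerate}[(a)]
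\item $h(a+B_ay)=h(a)$ if $a\ne0$;
\item $h(B_0y)=0$ if $y\ne0$;
\item $h(a+y'+L_ay)=1$ if $a$ is central and $y\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a\in\F^k$, and let $Z\subseteq[k]$ have size at least $k/4$. We claim that there is a matrix $E\in\F^{Z\times[k]}$ whose $Z\times Z$ submatrix is invertible and for which
\begin{equation}\label{eq:gv}
0.45|Z|\le|a_Z+Ey|\le0.55|Z|\qquad\text{whenever }1\le|y|\le\ell .
\end{equation}
Choose $E$ uniformly. The submatrix is invertible with probability more than $1/4$. For a fixed $y\ne0$, Hoeffding's inequality bounds the probability that (\ref{eq:gv}) fails by $2e^{-|Z|/200}\le2e^{-25\ell}$. There are at most $(eC)^\ell\le e^{11\ell}$ choices of $y$, and $2e^{-14\ell}<1/4$. This proves the claim.

We define $B_a$ in three cases.

\textit{Case 1:} $a$ is central or $|a|\ge3k/4$. Take the identity. Flipping $\ell=k/C$ bits can neither produce $0$ nor cross the threshold $2k/3$.

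\textit{Case 2:} $a\notin H$ and $a$ is not central. Take $Z=[k]$ and $B_a=E$. For $1\le|y|\le\ell$, the vector $a+B_ay$ is central, so $h$ vanishes on it. This gives (a) when $a\ne0$, and (b) when $a=0$.

\textit{Case 3:} $2k/3\le|a|<3k/4$. Let $Z$ be the set of zero coordinates of $a$. Let $B_ay$ equal $Ey$ on $Z$ and $y$ outside $Z$. This matrix is block triangular and invertible. For $1\le|y|\le\ell$ we have $|a+B_ay|\ge|a|-\ell+0.45k/4\ge|a|$, so the vector stays in $H$.

For (c), again let $Z$ be the set of zero coordinates of $a$. Let $L_ay$ equal $Ey$ on $Z$ and $0$ outside $Z$. Then
\[
|a+y'+L_ay|\ge|a|+0.45(k-|a|)-\ell\ge0.6975k-\ell\ge2k/3 .\qedhere
\]
\end{proof}

When $M$ depends on $w$, the point $w+Me$ need not be uniform, even if $w$ is. The second lemma corrects this by reweighting $w$. For $e\sim\mathrm{Ber}(\eta)^r$, let $e'=e$ if $|e|\le\ell$, and let $e'=0$ otherwise.

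\begin{lemma}\label{lem:reweight}
Let $(w,M)$ be a random pair with $w$ uniform in $\F^r$. Suppose that for some $\lambda\ge1$ with $\eta r\lambda\le1/8$,
\begin{equation}\label{eq:density}
\Pr[w+My=z]\le\lambda^{|y|}2^{-r}\qquad\text{for all $z$ and all $y$ with }1\le|y|\le\ell .
\end{equation}
Then there is a distribution $\pi$ on $\F^r$, with $\pi(w)\le2\cdot2^{-r}$ for all $w$, that has the following property. If $w\sim\pi$, if $M$ has its original conditional law given $w$, and if $e$ is independent of both, then $w+Me'$ is exactly uniform.
\end{lemma}
\begin{proof}
Consider densities with respect to the uniform distribution. Let $\mathcal{T}$ be the linear operator that takes the density of $w$ to the density of $w+Me'$. Write $\mathcal{T}=(1-\beta)\mathrm{Id}+\mathcal{T}'$, where $\beta=\Pr[e'\ne0]\le1/8$ and $\mathcal{T}'$ collects the terms with $e'\ne0$. The operator $\mathcal{T}'$ has nonnegative entries, so (\ref{eq:density}) gives
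\[
\|\mathcal{T}'\|_{\infty\to\infty}=\|\mathcal{T}'\mathbf1\|_\infty\le\sum_{j\ge1}(\eta r\lambda)^j\le\tfrac17 .
\]
Hence $\|\mathcal{T}-\mathrm{Id}\|_{\infty\to\infty}\le1/3$. By the Neumann series, $\varphi=\mathcal{T}^{-1}\mathbf1$ exists and $\|\varphi-\mathbf1\|_\infty\le1/2$. Since $\mathcal{T}$ preserves means, $\varphi$ has mean $1$. Take $\pi=2^{-r}\varphi$.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:steer}}

The coefficient of $\chi_p$ in $2^kh$ is $|H|+\sum_{a\in H}\chi_p(a)$, which is a nonnegative integer. These coefficients add up to $2^kh(0)\le4^k$. So $g$ is a sum of at most $4^kt=2^{8k}\lceil\log n\rceil$ parities. We construct the steering in four steps.

\textit{Step 1: Histograms.} The histogram $\nu$ of a point $w\in(\F^k)^t$ records, for each $a\in\F^k$, the number $\nu_a$ of blocks equal to $a$. Let $P(\nu)$ be the probability of this histogram when $w$ is uniform. Put $\mu=t/2^k$ and $J=4^k$, and call $\nu$ \emph{balanced} if $|\nu_a-\mu|\le\mu/J$ for all $a$. By the Chernoff bound and (\ref{eq:param}),
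\begin{equation}\label{eq:unbal}
P(\nu\text{ is unbalanced})\le2^{k+1}e^{-\mu/(3J^2)}\le2^{k+1}n^{-2^k/3}\le n^{-\ell-1}.
\end{equation}

\textit{Step 2: The matrices.} For each $\nu$, fix a point $w_\nu$ with histogram $\nu$. If $\nu$ is unbalanced, let $M_\nu$ be the identity and call every block \emph{single}.

All but a $2e^{-k/200}$ fraction of $\F^k$ is central, and $H$ contains no central vector. We can therefore fix two disjoint sets $\mathcal{R}_1,\mathcal{R}_2$ of central vectors, each of size $|H|$. A \emph{team of kind $i$} consists of one block with value $0$, called its leader, and one block with value $a$ for each $a\in\mathcal{R}_i$.

If $\nu$ is balanced, then $\nu_a\ge\lceil\nu_0/2\rceil$ for all $a$. So we can place all the zero blocks of $w_\nu$ in disjoint teams, with at most $\lceil\nu_0/2\rceil$ teams of each kind. Call the blocks outside the teams single. For $y=(y_1,\dots,y_t)$ and a block $j$ whose value in $w_\nu$ is $a$, define
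\[
(M_\nu y)_j=\begin{cases}B_ay_j&\text{if $j$ is single or a leader,}\\ y_j+L_ay_{j_0}&\text{if $j$ is in a team with leader }j_0\ne j.\end{cases}
\]
When the leaders are listed first, $M_\nu$ is block triangular with invertible diagonal blocks. Hence it is invertible.

We claim that
\begin{equation}\label{eq:keep}
g(w_\nu+M_\nu y)=g(w_\nu)\qquad\text{if $\nu$ is balanced and }|y|\le\ell .
\end{equation}
A single block is nonzero, so it keeps its value of $h$ by Lemma \ref{lem:block}(a). Consider a team with leader $j_0$. If $y_{j_0}=0$, the leader contributes $|H|$ to $\sum_jh(z_j)$, and the other members contribute $0$ by (a). If $y_{j_0}\ne0$, the leader contributes $0$ by (b), and each of the $|H|$ other members contributes $1$ by (c). The total is $|H|$ in both cases, which proves (\ref{eq:keep}).

\textit{Step 3: The density bound.} Draw $\nu\sim P$ and an independent uniform permutation $\Pi$ of the $t$ blocks. Put $(w,M)=(\Pi w_\nu,\Pi M_\nu)$, so that $w$ is uniform. We show that (\ref{eq:density}) holds with $\lambda=t^2$.

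Fix $y$ of weight $j$, where $1\le j\le\ell$. Write $\nu\to\nu'$ if $w_\nu+M_\nu y$ has histogram $\nu'$. Given $\nu$, the point $w+My$ is uniform among the points with that histogram. So, for $z$ with histogram $\nu'$,
\begin{equation}\label{eq:flow}
2^r\Pr[w+My=z]=\sum_{\nu:\,\nu\to\nu'}\frac{P(\nu)}{P(\nu')}=\sum_{\nu:\,\nu\to\nu'}\ \prod_a\frac{\nu'_a!}{\nu_a!}.
\end{equation}

We first count the terms. Given $\nu$, record the following data for each of the $j$ nonzero coordinates of $y$:
\begin{itemize}
\item its position within its block, and the value of that block in $w_\nu$;
\item which of four situations holds: $\nu$ is unbalanced, or $\nu$ is balanced and the block is single, in a team of kind $1$, or in a team of kind $2$;
\item a tag in $[\ell]$, chosen so that two coordinates share a tag exactly when they lie in the same team or in the same single block.
\end{itemize}
The members of a team have distinct values, and its kind determines these values. The record therefore determines the old and new values of all the blocks that change. It thus determines $\nu'-\nu$, and with it $\nu$. So (\ref{eq:flow}) has at most $(4k2^k\ell)^j\le t^j$ terms.

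Next we bound each term. After cancellation, $\prod_a\nu'_a!/\nu_a!$ is a quotient of two products with the same number of factors. This number is at most the number of blocks that change. Each factor is a positive integer between $\nu_a$ and $\nu'_a$ for some $a$.

If $\nu$ is unbalanced, at most $j$ blocks change, so the term is at most $t^j$. If $\nu$ is balanced, at most $\ell(|H|+1)\le J$ blocks change. Since $J\le\mu/J$, every factor then lies within $2\mu/J$ of $\mu$, and the term is at most
\[
\Big(\frac{1+2/J}{1-2/J}\Big)^J\le e^5\le t^j .
\]
Hence (\ref{eq:flow}) is at most $t^{2j}$, as required.

\textit{Step 4: Reweighting.} Since $\eta rt^2\le1/8$, Lemma \ref{lem:reweight} applies. Take the reweighted pair $(w,M)$ as the steering. The point $z=w+Me'$ is exactly uniform. By (\ref{eq:keep}) and the invariance of $g$ under permutations of the blocks,
\[
(w+Me,\,g(w))=(z,\,g(z))
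\]
unless $|e|>\ell$ or the histogram of $w$ is unbalanced. The first event has probability at most $(\eta r)^{\ell+1}$. The second has probability at most $2n^{-\ell-1}$, by (\ref{eq:unbal}) and the bound on $\pi$. \qed

\subsubsection*{Proof of Theorem \ref{thm:lower}}

If $s<2^{8C}\lceil\log n\rceil$, then $c\log(2+\kappa)\le1/2$. The claim then holds unconditionally, since $m$ samples identify a single random parity with probability at most $2^{m-n}$.

Otherwise, let $\ell\ge1$ be the largest integer with $2^{8C\ell}\lceil\log n\rceil\le s$. Then $\log(2+\kappa)\le8C(\ell+1)+2\le17C\ell$. It therefore suffices to rule out a learner that uses $m\le n^{\delta\ell/2}$ samples.

Take $g$ as in (\ref{eq:hard}). By Lemma \ref{lem:steer}, the function $x\mapsto g(Ax)$ lies in $\mathcal{P}_{n,s}$ for every $A$. Put $N=\lfloor n/r\rfloor-1$ and $\eta=N^{-\delta}$. We have $t\le r\le s\le n^{\delta/5}$. For large $n$, this gives $N\ge n/(2s)\ge n^{4/5}/2$ and $\eta\le2sn^{-\delta}$. Consequently
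\[
\eta rt^2\le2s^4n^{-\delta}\le1/8,\qquad\eta r\le2s^2n^{-\delta}\le n^{-\delta/2}.
\]
By Lemma \ref{lem:steer}, $g$ has an $(\eta,\gamma)$-steering with $\gamma\le3n^{-\delta(\ell+1)/2}$. In particular, $(m+1)\gamma=o(1)$.

Consider the following test on $m+1$ labeled samples. Run the learner on the first $m$ samples, stopping it at its time bound. Accept if it returns a polynomial that agrees with the last sample. On samples of $g(Ax)$, the test accepts with probability at least $2/3$.

On samples with independent labels, it accepts with probability at most $\max_v\Pr[g(z)=v]$. To bound this, condition on the set of zero blocks of $z$. With probability $1-o(1)$, at least $t/2$ blocks are nonzero. The number of these that lie in $H$ is binomial, with success probability between $2^{-k}$ and $1/2$. Its variance is at least $t/2^{k+2}\ge\log n$, so it takes each value with probability $o(1)$.

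The test thus has advantage $2/3-o(1)$. By Lemma \ref{lem:red}, some circuit has advantage more than $1/2$ against LPN in dimension $N$ with noise rate $N^{-\delta}$. Its size is polynomial in $n$ and in the running time of the learner. Since $N\ge n^{4/5}/2$, the size is $\poly(N)$ for a polynomial-time learner. It is at most $2^{N^\alpha}$ for a learner with running time $2^{n^{\alpha/2}}$. This contradicts the respective assumption. \qed

\subsection{Proof of Theorem \ref{thm:indep}}\label{app:indep}

\textit{Upper bound.} Interpolate $f$ modulo $8$ from $O(n^2)$ samples. Compute $K=K_2(f)$ as in Step 4 of Algorithm \ref{alg:sum}, with $\rho=s$. This takes time $\poly(n,2^s)=\poly(n)$.

Suppose that $I_v\ne\emptyset$ for some $v\in K$. By linear independence, some $x$ satisfies $\ip{p_i}{x}=1$ for exactly one $i\in I_v$. This contradicts (\ref{eq:div}) with $\ell=2$. So all the parities lie in $K^\perp$, which has at most $2^s$ elements, and (\ref{eq:coef}) identifies them.

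\textit{Lower bound.} Let $V_0\subset\F^s$ be the space of vectors of even weight, identified with $\F^{s-1}$ by a fixed basis. Let $g(z)=s-2|z|$ on $V_0$.

For each even $j<s$, fix $w_j\in V_0$ of weight $j$. If $j>0$, take a spanning tree of the complete bipartite graph between the zero coordinates and the nonzero coordinates of $w_j$. The indicator vectors of its $s-1$ edges form a basis of $V_0$, and we let them be the columns of $M_j$. Adding any one of them to $w_j$ preserves its weight. For $j=0$, take any basis.

Draw $j$ as the weight of a uniform element of $V_0$, and apply one uniform permutation of the $s$ coordinates to both $w_j$ and $M_j$. Call the result $(w,M)$. Given $j>0$ and any $e$ with $|e|\le1$, the point $w+Me$ is uniform among the vectors of weight $j$. Hence $(w,M)$ is an $(\eta,\gamma)$-steering of $g$ with $\gamma=(\eta s)^2+2^{1-s}$.

Apply Lemma \ref{lem:red} with $n-1$ variables, $N=\lfloor(n-1)/(s-1)\rfloor-1$ and $\eta=N^{-\delta}$. Then $\gamma=n^{-2\delta+o(1)}$. Append a uniform bit $x_0$ to each input, and multiply the label by $(-1)^{x_0}$. Samples of $g(Ax)$ become samples of
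\[
f(x,x_0)=\sum_{i=1}^s(-1)^{(Ax)_i+x_0}.
\]
Since $A$ maps onto $V_0$ and $s$ is odd, the map $(x,x_0)\mapsto Ax+x_0\mathbf1$ is onto $\F^s$. The $s$ parities of $f$ are therefore linearly independent.

An independent label takes each value with probability $O(s^{-1/2})$. So a learner that uses $m=n^{2\delta-\epsilon}$ samples gives a test with advantage $2/3-o(1)$, as in the proof of Theorem \ref{thm:lower}. Since $(m+1)\gamma=o(1)$, this contradicts $\LPN(\delta)$. \qed

\subsection{Proof of Theorem \ref{thm:cut}}\label{app:cut}

We maintain two properties at the start of each round: the Fourier support of $\tilde f$ is contained in that of $f$, and $|c_T-\tilde c_T|\le\tau$ for all $T$. Both hold at the beginning.

Let $\mathcal{F}$ consist of $\emptyset$ and all the sets obtained by adding two vertices to a set in the support of $f$. This family does not depend on the samples, and $|\mathcal{F}|\le\bar sn^2$.

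By the two properties, $f-\tilde f$ has at most $\bar s$ coefficients, each of magnitude at most $\tau$. Hence $\mathbb{E}(f-\tilde f)^2\le\bar s\tau^2$ and $|f-\tilde f|\le\bar s\tau$. Bernstein's inequality gives, for each $T$,
\[
\Pr\big[|\theta_T-c_T|>\tau/4\big]\le2\exp\Big(-\frac{m\tau^2/16}{2\bar s\tau^2+\bar s\tau^2/3}\Big)\le2e^{-m/(38\bar s)}\le2(n\bar s)^{-4}.
\]

Suppose that $|\theta_T-c_T|\le\tau/4$ for all $T\in\mathcal{F}$. An accepted set in $\mathcal{F}$ then has $c_T>0$. By induction along the search, every examined set lies in $\mathcal{F}$, and every accepted set lies in the support of $f$.

If $c_T>\tau/2$, then by (\ref{eq:cut}) every even subset of $T$ also has coefficient more than $\tau/2$. The search therefore reaches $T$ and accepts it. So the new error is at most $\tau/4$ on accepted sets and at most $\tau/2$ on all other sets. Both properties hold for the next round.

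There are at most $\log\bar s+2$ rounds. A union bound over the rounds and over $\mathcal{F}$ gives failure probability $O(1/n)$. At the end, every error is less than $2^{-d}$, and every $c_T$ is a multiple of $2^{1-d}$, so the rounding is exact. Each round computes at most $\bar sn^2$ empirical means over $m$ samples, which gives the stated bounds. \qed

\begin{thebibliography}{99}

\bibitem{SK12}
P.~Stobbe and A.~Krause, ``Learning Fourier sparse set functions,'' in \emph{Proceedings of AISTATS}, 2012, pp. 1125--1133.

\bibitem{NS12}
S.~Negahban and D.~Shah, ``Learning sparse Boolean polynomials,'' in \emph{Proceedings of the Allerton Conference}, 2012, pp. 2032--2036.

\bibitem{KSDK14}
M.~Kocaoglu, K.~Shanmugam, A.~G. Dimakis, and A.~Klivans, ``Sparse polynomial learning and graph sketching,'' in \emph{Proceedings of NIPS}, 2014. arXiv:1402.3902.

\bibitem{BC99}
A.~Bernasconi and B.~Codenotti, ``Spectral analysis of Boolean functions as a graph eigenvalue problem,'' \emph{IEEE Transactions on Computers}, vol.~48, no.~3, 1999.

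\bibitem{MOS04}
E.~Mossel, R.~O'Donnell, and R.~A. Servedio, ``Learning functions of $k$ relevant variables,'' \emph{Journal of Computer and System Sciences}, vol.~69, no.~3, 2004.

\bibitem{Ward92}
H.~N. Ward, ``A bound for divisible codes,'' \emph{IEEE Transactions on Information Theory}, vol.~38, no.~1, 1992.

\bibitem{FGKP09}
V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami, ``On agnostic learning of parities, monomials, and halfspaces,'' \emph{SIAM Journal on Computing}, vol.~39, no.~2, 2009.

\bibitem{GMR24}
N.~Golowich, A.~Moitra, and D.~Rohatgi, ``On learning parities with dependent noise,'' arXiv:2404.11325, 2024.

\bibitem{AG11}
S.~Arora and R.~Ge, ``New algorithms for learning in presence of errors,'' in \emph{Proceedings of ICALP}, 2011, pp. 403--415.

\bibitem{DGR99}
S.~E. Decatur, O.~Goldreich, and D.~Ron, ``Computational sample complexity,'' \emph{SIAM Journal on Computing}, vol.~29, no.~3, 1999.

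\bibitem{DLS13}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz, ``More data speeds up training time in learning halfspaces over sparse vectors,'' in \emph{Proceedings of NIPS}, 2013.

\bibitem{Vardi26}
G.~Vardi, ``Hardness of learning juntas and decision trees from subexponential LWE,'' arXiv:2611.41514, 2026.

\bibitem{FK14}
V.~Feldman and P.~Kothari, ``Learning coverage functions and private release of marginals,'' in \emph{Proceedings of COLT}, 2014.

\bibitem{IK14}
P.~Indyk and M.~Kapralov, ``Sample-optimal Fourier sampling in any constant dimension,'' in \emph{Proceedings of FOCS}, 2014.

\bibitem{BFKL93}
A.~Blum, M.~Furst, M.~Kearns, and R.~J. Lipton, ``Cryptographic primitives based on hard learning problems,'' in \emph{Proceedings of CRYPTO}, 1993.

\bibitem{Ale03}
M.~Alekhnovich, ``More on average case vs approximation complexity,'' in \emph{Proceedings of FOCS}, 2003, pp. 298--307.

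\bibitem{CL26}
D.~Chakrabarty and H.~Liao, ``Query complexity of hypergraph connectivity and learnability using CUT oracles,'' arXiv:2607.01216, 2026.

\end{thebibliography}

\end{document}
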